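# Adaptive Recovery of Dictionary-sparse and General Signals at the Capacity of Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive one-bit compressed sensing, each Gaussian measurement is compared once with a threshold chosen from the earlier outcomes. We ask how many comparisons a given accuracy costs. From the risk curve of an arbitrary Gaussian denoiser we form an explicit linear program. We then give a polynomial-time scheme, using the denoiser as a black box, whose number of measurements is essentially at most the value of this program. For noiseless comparisons and every strongly log-concave signal distribution, we prove that no threshold rule and no decoder does asymptotically better, at any bit rate. When the effective dimension of the signal varies slowly with the scale, each comparison delivers the full capacity of the binary channel, also under random sign flips. Two applications follow. Analysis-sparse signals in any tight frame are recovered with the optimal error exponent, which is set by the dimension of their cosparse subspace. Every convex signal class is acquired at its metric entropy with leading constant one, plus a local width term.

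## I. Introduction

A comparator returns at most one bit about a signal. This paper studies how much of that bit an efficient algorithm can use. A signal $f\in\mathbb R^n$ with $\|f\|\le R$ is observed through
$$
y_i=\zeta_i\,\mathrm{sign}(\langle a_i,f\rangle-\varphi_i),\qquad i=1,\dots,m. \tag{1}
$$
The rows $a_i$ are independent standard Gaussian vectors, and each is measured once. The signs $\zeta_i$ are independent and equal $-1$ with a known probability $\beta\in[0,1/2)$. The threshold $\varphi_i$ may depend on $a_1,\dots,a_i$, on $y_1,\dots,y_{i-1}$ and on internal randomness. Each measurement carries at most
$$
\mathrm{Cap}=\ln2+\beta\ln\beta+(1-\beta)\ln(1-\beta)
$$
nats of information.

With fixed thresholds, the error for $s$-sparse signals decays only polynomially in $m$ [2]. With adaptive thresholds, $O(s\ln(n/s)\ln(R/\epsilon))$ measurements give error $\epsilon$ [3]. Many signals are sparse only after analysis by a redundant dictionary $D\in\mathbb R^{n\times N}$, meaning that $D^{\mathsf T}f$ is sparse. Exponential decay in this model was anticipated in [4]. Beheshti, Daei and Haddadi [1] pursued it by alternating measurements of the residual with a projection onto the model.

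The schemes of [1] and [3] discard each block of bits after one use. An old block still contains information, which becomes accessible when the estimate improves. We show how to extract it, and we prove that for a broad class of signals nothing more can be extracted.

### A. Contributions

1. **A measurement count for every denoiser.** We replace the projection by any Gaussian denoiser, with no regularity assumption. The number of measurements is bounded by a linear program whose leading term corresponds to operation at capacity (Theorem 1).

2. **Exact optimality.** For strongly log-concave signals and $\beta=0$, the same program is a lower bound for all schemes of the form (1). This determines their optimal distortion–rate function (Theorem 2).

3. **The error exponent for dictionaries.** An analysis-sparse signal whose cosparse subspace has large dimension $r$ is recovered with exponent close to $\mathrm{Cap}/r$, which is optimal (Theorem 3).

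4. **Convex classes.** Every convex class is acquired at its entropy, plus a local width term (Theorem 4).

### B. Prior Works and Key Differences

Kamilov et al. [5] proposed thresholds driven by message passing and tested them numerically. Theorems 1 and 2 show that a scheme of this kind can be optimal. The guarantee of [3] is uniform over signals, whereas ours holds for each signal with high probability. In exchange, we obtain sharp constants and treat general models.

In [1], exponential decay is asserted for *effectively* sparse signals, those with $\|D^{\mathsf T}f\|_1\le\sqrt s\|D^{\mathsf T}f\|_2$. This cannot hold with stages of size $o(n)$. For $D=I$ and $s\ge2$, the class contains a ball of radius $cR/\sqrt n$, so the error is at least of order $Rn^{-1/2}2^{-m/n}$. The gap in the argument is that a difference of effectively sparse vectors need not be effectively sparse. We treat exact and effective sparsity separately.

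For non-adaptive measurements, [6] gives lower bounds for effectively sparse signals, [7] analyzes exact posterior sampling for general priors, and [8] gives exact asymptotics for product priors. Bisection with feedback attains capacity in one dimension [9]. Its multidimensional form, contextual search, has been analyzed up to constant factors [10].

The link between denoising and compressed sensing is due to [11], [12], and was made rigorous for Lipschitz denoisers in [13]. Diffusion-based compression [14] also encodes the residual of a denoiser along random directions. Our proofs borrow the score recursion of [15], the conditioning technique of [16], the one-bit moment estimators of [17], [18], randomized smoothing [19], and the second-moment method for random projections [20].

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $g$ is a standard Gaussian scalar or vector. We write $\phi,\Phi$ for the normal density and distribution function. For an orthogonal projection $\Pi$, we put $\Pi^\perp=I-\Pi$. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $\beta$ and on an accuracy parameter $\eta$. For vectors, $O(\cdot)$ refers to the norm.

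## II. Main Result

A *denoiser* is a family of measurable maps $\mathcal D_t$, $t>0$, each sending a point of $\mathbb R^n$ to one or two candidate estimates. Its *error* at $f$ is the squared distance from $f$ to the best candidate in $\mathcal D_t(f+g/\sqrt t)$.

Fix $0<\epsilon<R$. A function $d:[\epsilon^2,R^2]\to[0,\infty)$ is a *profile* of $f$ if this error has mean or median at most $E$ whenever $t\ge d(E)/E$. Thus $d(E)$ is an effective dimension at error level $E$. For example, projection onto an $r$-dimensional subspace containing $f$ has profile $d\equiv r$.

The comparator enters through
$$
P(x)=\beta+(1-2\beta)\Phi(x),\qquad J(x)=\frac{P'(x)^2}{P(x)(1-P(x))},\qquad
\Psi(\rho)=\mathbb E\,J\big(g\sqrt{1/\rho-1}\big)
$$
for $0<\rho\le1$. We put $\Psi(\rho)=0$ for $\rho>1$. A bit measured at error level $u$ will be worth $\Psi(E/u)$ dimensions at the later level $E$. This leads to a linear program over nonnegative measures $\kappa$ on $[\epsilon^2,R^2]$, with total mass $|\kappa|$:
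$$
M(d)=\inf\Big\{|\kappa|:\ \int\Psi(E/u)\,\kappa(du)\ge d(E)\ \text{ for all }E\in[\epsilon^2,R^2]\Big\}. \tag{2}
$$

**Theorem 1 (Main theorem).** *Let $\eta,\delta\in(0,1/10)$, $H\ge1$ and $\Gamma=\ln(3HR/\epsilon)$. For every denoiser there is a scheme of the form (1) with the following property. If $\|f\|\le R$ and $d\le H$ is a profile of $f$, then with probability at least $1-\delta$ the scheme stops with*
$$
\|\hat f-f\|\le(1+\eta)\epsilon,\qquad m\le(1+\eta)M(d)+C\,\Gamma\ln(\Gamma/\delta). \tag{3}
$$
*The scheme is not given $d$. It uses at most $(\Gamma/\delta)^C$ denoiser calls and $mn(\Gamma/\delta)^C$ further real operations. Moreover, if $d$ is piecewise monotone with total variation $\mathrm{TV}(d)$, then*
$$
M(d)\le\frac1{2\,\mathrm{Cap}}\int_{\epsilon^2}^{R^2}d(E)\frac{dE}{E}+C_\beta\big(d(R^2)+\mathrm{TV}(d)\big), \tag{4}
$$
*where $C_\beta$ depends only on $\beta$.*

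*Proof.* See Appendix B.

For $d\equiv r$, the first term of (4) is $r\ln(R/\epsilon)/\mathrm{Cap}$. This is the information-theoretic cost of an $r$-dimensional ball.

The next theorem shows that the whole program (2), and not only its leading term, is the true cost. Call a distribution *strongly log-concave* if its density is proportional to $e^{-\|x\|^2/2-V(x)}$, with $V$ convex and possibly infinite. Let $e(t)$ be its minimum mean squared error given $f+g/\sqrt t$.

**Theorem 2 (Exact optimality).** *Let $\beta=0$, fix $\rho,\eta\in(0,1)$, and put $\epsilon^2=\rho n$ and $R^2=2n$. Draw $f$ from a centered strongly log-concave distribution on $\mathbb R^n$. Set $d(E)=E\,e^{-1}(E)$ for $E\le e(0)$, and $d(E)=0$ otherwise. As $n\to\infty$, uniformly over the distribution:*

*(a) With the posterior mean as denoiser, the scheme of Theorem 1 reaches error $(1+\eta)\epsilon$ from at most $M(d)+\eta n$ measurements, with probability $1-o(1)$.*

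*(b) Every scheme of the form (1) with $m\le M(d)-\eta n$, followed by any decoder, has error at least $(1-\eta)\epsilon$ with probability $1-o(1)$.*

*Proof.* See Appendix C.

We now describe the scheme in three items. Let $q=1-\eta$, $\Lambda=\ln(C\Gamma^2/\delta)$ and $k_{\min}=\lceil C\Lambda\rceil$. Choose $L$ such that $\sum_{j>L}\Psi(q^j)\le\eta\Psi(1)$. Define
$$
\alpha_j=\sqrt{q^{j-1}-q^j},\quad F_j=\Psi(q^j)/q^j,\quad \gamma_j=F_j-F_{j-1},\quad \sigma_j(y,w)=\partial_w\ln P(yw/q^{j/2}),
$$
with $F_{-1}=0$. Appendix A shows that $L$ exists and that $\gamma_j>0$.

**1) Probing.** Suppose $\|f-z\|^2\le E$, and let $h=(f-z)/\sqrt E$. A *probe* measures new rows with thresholds $\langle a_i,z\rangle-\sqrt E(1+\tau_i)$, where the $\tau_i$ are independent $N(0,1)$ variables. It returns estimates of $\|h\|^2$ and of $\langle h,v\rangle$ for a prescribed list of vectors $v$ (Lemma 2).

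**2) Adaptive sampling.** A *look of precision $\Delta$* is an approximate sample of $\sqrt\Delta f+g$. A block of $k$ bits emits one look when it is opened. It emits another each time it is handed a better estimate, up to $L$ times. Each of its $L+1$ probes uses $\lfloor\eta k/(L+1)\rfloor$ further rows.

> **Algorithm 1: Block of size $k$, center $z$ and level $E$.**
> Work in $\mathbb R^{n+L+1}$, with extra basis vectors $b_0,\dots,b_L$.
>
> *Opening.*
> 1. Probe $\|h\|^2$ and set $\nu=(1-\text{estimate})_+^{1/2}$. Write $x=h+\nu b_0$.
> 2. Let $A$ consist of the next $k$ rows. Append $L+1$ simulated Gaussian columns to obtain $G$.
> 3. Measure with $\varphi=Az-\nu\sqrt E\,Gb_0$, so that $y=\zeta\,\mathrm{sign}(Gx)$. Set $w_0=0$ and emit look $0$.
>
> *Update $j\in\{1,\dots,L\}$, given a new estimate $z'$.*
> 1. Let $u$ be the normalized component of $(z'-z)/\sqrt E+\nu b_0$ orthogonal to $v_1,\dots,v_{j-1}$.
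> 2. Probe $\langle x,u\rangle$. Set $\omega=\min(1,\alpha_j/\text{estimate})$ and $v_j=\omega u+\sqrt{1-\omega^2}\,b_j$.
> 3. Set $w_j=w_{j-1}+\alpha_j^2c_{j-1}+\alpha_jO_{j-1}^\perp Gv_j$ and emit look $j$.
>
> *Emitting look $j$.*
> 1. Put $c_j=\sigma_j(y,w_j)$, entrywise. Let $o_0,\dots,o_j$ be the Gram–Schmidt orthonormalization of $c_0,\dots,c_j$. Let $O_j$ project onto their span, and let $\Pi_j$ project onto the span of $v_1,\dots,v_j$.
> 2. With $\Delta_j=k\gamma_j/E$, output
> $$Z_j=\sqrt{\Delta_j}\,z+\Big[\Pi_j^\perp G^{\mathsf T}o_j+\sqrt{k\gamma_j}\sum_{i=1}^j\alpha_iv_i\Big]_{\text{first }n\text{ coordinates}}.$$

**3) Adaptive recovery.** Let $S$ be the total precision of the looks emitted so far. We join them into a path $\Theta$ on $[0,S]$, with $\Theta(0)=0$. A new look $Z$ of precision $\Delta$ extends the path by
$$
\Theta(S+u)=\Theta(S)+uZ/\sqrt\Delta+\mathrm{br}(u),\qquad0\le u\le\Delta, \tag{5}
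$$
where $\mathrm{br}$ is an independent Brownian bridge. The path is needed only at integer powers of $1+\eta$, which we call *grid times*.

> **Algorithm 2: Recovery.**
> Put $E_l=R^2q^{l-2}$ and $f_0=0$. Let $T$ be the least integer with $R^2q^T<\epsilon^2$. For $l=0,\dots,T-1$, repeat the following until $f_{l+1}$ is defined.
> 1. *Attempt* (if $S>0$). Let $t$ be the largest grid time not exceeding $S$. Compute $\mathcal D_{t/(1+\eta)}\big(\Theta(t)/t+\sqrt{\eta/t}\,g'\big)$ for $\lceil e^{C\Lambda}\rceil$ independent Gaussian vectors $g'$. Keep the candidates within $2\sqrt{E_l}$ of $f_l$. With one probe, estimate their squared distances to $f$ to within $\eta E_l/4$.
> 2. If some estimate is at most $(q-\eta/4)E_l$, call that candidate $f_{l+1}$. Hand it to every block that has had fewer than $L$ updates.
> 3. Otherwise, open a block with center $f_l$, level $E_l$ and size $\lceil\eta E_lS/\Psi(1)\rceil+k_{\min}$.
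>
> Return $f_T$.

The constants grow rapidly as $\eta\to0$. We make no claim about practical running time.

## III. Applications

### A. Dictionary-sparse signals

Let $DD^{\mathsf T}=I$, with columns $D_i$ and no incoherence assumption. Suppose that $x=D^{\mathsf T}f\ne0$ has at most $s$ nonzero entries, the smallest of modulus $x_{\min}$. The *cosparse subspace* of $f$ is
$$
\{z:\ \langle D_i,z\rangle=0\text{ whenever }x_i=0\}.
$$
Its dimension $r$ is at most $s$ and can be far smaller.

**Theorem 3.** *Let $\|f\|\le R$, $\Gamma=\ln(3NR/\epsilon)$ and $\epsilon_*=\max\{\epsilon,\ x_{\min}/\sqrt{8\ln(8N)}\}$. There is a polynomial-time scheme, given $s$ but not $r$ or $x_{\min}$, that with probability at least $1-\delta$ reaches error $(1+\eta)\epsilon$ using*
$$
m\le\frac{1+\eta}{\mathrm{Cap}}\Big(s\ln\frac R{\epsilon_*}+r\ln\frac{\epsilon_*}\epsilon\Big)+Cs\ln\frac{eN}s+C\,\Gamma\ln\frac\Gamma\delta .
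$$

*Proof.* See Appendix D.

The coefficient of $\ln(1/\epsilon)$ cannot be improved. Fano's inequality, applied to a ball of radius $x_{\min}/2$ around $f$ in the cosparse subspace, shows that error $\epsilon$ requires
$$
\mathrm{Cap}\cdot m\ge(1-\delta)\,r\ln(x_{\min}/2\epsilon)-\ln2 .
$$
The last term in Theorem 3 does not affect this coefficient when $r\gg\ln(\Gamma/\delta)$.

### B. Convex classes

For a compact convex set $K$, let $\mathcal N(K,\epsilon)$ be its covering number. Define its local dimension by
$$
d_K(u)=\sup_{z\in K}\Big(\frac1u\,\mathbb E\sup_{v\in K-z,\ \|v\|\le u}\langle g,v\rangle\Big)^2 .
$$

**Theorem 4.** *Let $K$ lie in the ball of radius $R$, and let $\Gamma=\ln(3nR/\epsilon)$. Use projection onto $K$ as the denoiser. Each $f\in K$ is recovered to error $(1+\eta)\epsilon$, with probability at least $1-\delta$, from*
$$
m\le\frac{1+\eta}{\mathrm{Cap}}\ln\mathcal N(K,\epsilon)+C\,d_K(\epsilon)+C\,\Gamma\ln\frac\Gamma\delta
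$$
*measurements.*

*Proof.* See Appendix E.

By Fano's inequality, error $\epsilon$ requires $\mathrm{Cap}\cdot m\ge(1-\delta)\ln\mathcal N(K,2\epsilon)-\ln2$. The effectively sparse signals of [1] are covered, for every dictionary, by $K=\{z:\|z\|\le R,\ \|D^{\mathsf T}z\|_1\le\sqrt sR\}$.

### C. Gaussian signals

Let $f\sim N(0,I_n)$ and $\beta=0$. Then $d(E)=(n-E)_+$, and (2) can be solved explicitly. Put $z=\ln(n/E)$ and $\psi(z)=\Psi(e^{-z})$. The constraint becomes $\psi*\kappa\ge n(1-e^{-z})_+$.

By Lemma 1, $\psi/\psi(0)$ is the tail of a continuous distribution on $[0,\infty)$ with all moments finite. Let $\lambda$ be its renewal measure divided by $\psi(0)$, so that $\psi*\lambda=1$ on $[0,\infty)$. Convolving the constraint with $\lambda$ gives a lower bound on $|\kappa|$. The bound is attained by $\kappa=n\lambda*(e^{-z}1_{z\ge0})$. Hence
$$
\frac{M(d)}n=\int_{[0,z]}(1-e^{u-z})\,\lambda(du),\qquad z=\ln(1/\rho).
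$$

Let $A=\int\psi=2\ln2$ and $B=\int z\psi(z)\,dz$. By the renewal theorem [21, Ch. XI], the right side is $(z-1+B/A)/A+o(1)$ as $z\to\infty$. By Theorem 2, the best high-dimensional squared error per coordinate from $b$ comparisons per coordinate is therefore
$$
\big(e^{B/A-1}+o(1)\big)\,4^{-b}\qquad(b\to\infty).
$$
Shannon's limit for unrestricted encoders is $4^{-b}$. The factor $e^{B/A-1}$ is the exact high-resolution price of model (1).

## Appendix

### A. Three lemmas

**Lemma 1.** *The function $J$ is even, integrable and decreasing on $[0,\infty)$. On $(0,1]$, the function $\Psi$ is increasing and locally Lipschitz, and*
$$
c_\beta\sqrt\rho\le\Psi(\rho)\le C_\beta\sqrt\rho,\qquad\int_0^1\Psi(\rho)\frac{d\rho}\rho=2\,\mathrm{Cap}.
$$

*Proof.* We have
$$
\frac1{J(x)}=\frac{\beta(1-\beta)}{(1-2\beta)^2\phi(x)^2}+\int_0^\infty\!\!\int_0^\infty\cosh(x(u-v))\,e^{-(u^2+v^2)/2}\,du\,dv .
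$$
This is even, increasing in $|x|$, and grows at least exponentially. The claims about $J$, the monotonicity of $\Psi$ and the two-sided bound follow. Next,
$$
\frac d{dv}\mathbb EJ(g\sqrt v)=\frac1{2v}\mathbb E\big[(g^2-1)(J(g\sqrt v)-J(0))\big]
$$
is bounded, because $|J(x)-J(0)|\le Cx^2$. This gives the Lipschitz property.

Finally, let $W$ be a Brownian motion. The martingale $P(W_u/\sqrt{1-u})$ starts at $1/2$ and tends to $\beta$ or $1-\beta$ as $u\to1$. Itô's formula for its binary entropy gives $\mathrm{Cap}=\frac12\int_0^1\Psi(1-u)\,du/(1-u)$. ∎

**Lemma 2.** *Consider a probe with $k$ rows and a list of $Q\ge1$ vectors of norm at most $2$. With probability at least $1-e^{-\Lambda}$, all its estimates are accurate to $C\sqrt{(\Lambda+\ln Q)/k}$.*

*Proof.* Put $\varsigma=\sqrt{1+\|h\|^2}\in[1,\sqrt2]$. Then
$$
\mathbb Ey_i=(1-2\beta)(2\Phi(1/\varsigma)-1),\qquad\mathbb E\,y_i\langle a_i,v\rangle=2(1-2\beta)\frac{\phi(1/\varsigma)}\varsigma\langle h,v\rangle .
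$$
The variables are subgaussian, so their empirical means have the stated accuracy. Solve the first equation for $\varsigma$, clipping to $[1,\sqrt2]$, and then solve the second for $\langle h,v\rangle$. These steps increase the errors by at most a constant factor. ∎

For $v=(z'-z)/\sqrt E$ we have $\|f-z'\|^2/E=\|h\|^2-2\langle h,v\rangle+\|v\|^2$. Hence an attempt in Algorithm 2 needs only $C\Lambda$ rows.

The next lemma is the core of the scheme. By *history* we mean the earlier looks and probes, the internal randomness used outside the matrices $G$, and the Gaussian vectors already constructed in the proof below.

**Lemma 3.** *Consider a block with $k\ge k_{\min}$ and $\|f-z\|^2\le E$. Suppose its $j$-th update receives a point $z'$, determined in any way by the history, with $\|f-z'\|^2\le q^jE$. On an enlarged probability space there are standard Gaussian vectors $g_j$, each independent of the history preceding look $j$, such that with probability at least $1-Ce^{-\Lambda}$ every emitted look satisfies*
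$$
\|Z_j-\sqrt{\Delta_j}\,f-g_j\|\le C\sqrt\Lambda .
$$

*Proof.* Put $\varepsilon=\sqrt{\Lambda/k}$. The choice of $k_{\min}$ makes it smaller than any required constant. There are at most $L+1$ steps, so constants may grow from one step to the next. We stop the analysis if a probe is inaccurate or a step is undefined, and complete all Gaussian sequences with fresh variables. Accurate probes have error $O(\varepsilon)$.

*Step 1: geometry.* The $v_j$ are orthonormal by construction. We claim that
$$
\|x\|^2=1+O(\varepsilon),\qquad\langle x,v_j\rangle=\alpha_j+O(\varepsilon),\qquad\|\Pi_j^\perp x\|^2=q^j+O(\varepsilon). \tag{6}
$$
The first statement follows from the choice of $\nu$, and the third from the first two.

For the second, let $x'=(z'-z)/\sqrt E+\nu b_0$, so that $\|x-x'\|^2\le q^j$. Since $\Pi_{j-1}^\perp x'$ is a nonnegative multiple of $u$,
$$
q^j\ge\|\Pi_{j-1}^\perp(x-x')\|^2\ge\|\Pi_{j-1}^\perp x\|^2-\langle x,u\rangle_+^2 .
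$$
By induction, $\Pi_{j-1}^\perp x'\ne0$ and $\langle x,u\rangle\ge\alpha_j-O(\varepsilon)$. The choice of $\omega$ then gives (6).

*Step 2: a scalar model.* Let $U_1,\dots,U_{L+1}$ be independent $N(0,1)$ variables. Put
$$
W_j=\sum_{i\le j}\alpha_iU_i,\qquad X=W_L+q^{L/2}U_{L+1},\qquad Y=\zeta\,\mathrm{sign}X,\qquad C_j=\sigma_j(Y,W_j).
$$
Then $\mathbb P(Y=y\mid U_1,\dots,U_j)=P(yW_j/q^{j/2})$, and so $\mathbb EC_j^2=F_j$. Differentiating the identity
$$
P(yw/q^{(j-1)/2})=\mathbb EP\big(y(w+\alpha_jU_j)/q^{j/2}\big)
$$
shows that $C_j$ is a martingale for $\mathcal H_j=\sigma(Y,U_1,\dots,U_j)$. Gaussian integration by parts gives
$$
\mathbb E[U_j\mid\mathcal H_{j-1}]=\alpha_jC_{j-1},\qquad\mathbb E[X-W_j\mid\mathcal H_j]=q^jC_j .
$$
With $C_{-1}=0$, the increments $\dot C_j=C_j-C_{j-1}$ are therefore orthogonal, and
$$
\mathbb E\dot C_j^2=\gamma_j,\qquad\mathbb E\dot C_iU_j=\alpha_j\gamma_i\ \ (i<j),\qquad\mathbb E\dot C_j(X-W_j)=q^j\gamma_j . \tag{7}
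$$
We have $\gamma_0=J(0)>0$. For $j\ge1$, $\gamma_j>0$ because $\sigma_j(y,\cdot)$ is not constant. Also, $\sigma_j(y,\cdot)$ is Lipschitz because $(\ln P)''$ is bounded.

*Step 3: conditioning.* Let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $x,v_1,v_2,\dots$. Let $V_j$ project onto the span of $e_0,\dots,e_j$, and put $O_{-1}=0$. Using fresh standard Gaussian vectors $\xi_j',g_j'$, define, in the order $\xi_0,g_0,\xi_1,g_1,\dots$,
$$
\xi_j=O_{j-1}^\perp Ge_j+O_{j-1}\xi_j',\qquad g_j=V_j^\perp G^{\mathsf T}o_j+V_jg_j' .
$$
The signs $\zeta$ are revealed together with $\xi_0$. Define $\tilde G$ by $\tilde Ge_i=\xi_i$. Then
$$
O_{j-1}^\perp Gv=O_{j-1}^\perp\tilde Gv\qquad\text{for }v\text{ in the range of }V_j . \tag{8}
$$

The looks depend on $G$ only through $y=\zeta\,\mathrm{sign}\,\xi_0$ and the products $O_{j-1}^\perp Gv_j$ and $G^{\mathsf T}o_j$. By (8), these are determined by the revealed vectors.

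By induction, given everything revealed up to look $j$, the matrix $O_j^\perp GV_j^\perp$ is standard Gaussian on the corresponding subspaces, independently across blocks. Indeed, each step reveals one column or one row of the remaining matrix, in a direction determined by the past. Hence each $\xi_j$ and each $g_j$ is standard Gaussian and independent of everything revealed before it.

*Step 4: comparison.* By (6), the Gram matrix of $x,v_1,\dots,v_j$ is within $O(\varepsilon)$ of the covariance of $(X,U_1,\dots,U_j)$. The latter is a fixed positive definite matrix, so the two Cholesky factors differ by $O(\varepsilon)$.

Apply the Cholesky factor of the scalar model to $\xi_0,\dots,\xi_L$, obtaining vectors $\bar x=\xi_0,\bar u_1,\dots,\bar u_L$. Their coordinates, together with those of $y$, are $k$ independent copies of the scalar model. Define $\bar w_j,\bar c_j$ accordingly, and put $\dot c_j=\bar c_j-\bar c_{j-1}$.

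All these coordinates are subgaussian. By Bernstein's inequality, outside an event of probability $Ce^{-\Lambda}$, every inner product among these vectors and the $\xi_i$ is within $O(\sqrt{k\Lambda})$ of its mean. We may also assume $\|V_jg_j\|=O(\sqrt\Lambda)$. In particular,
$$
\tilde Gx=\bar x+O(\sqrt\Lambda),\qquad\tilde Gv_j=\bar u_j+O(\sqrt\Lambda). \tag{9}
$$

We prove by induction that
$$
w_j=\bar w_j+O(\sqrt\Lambda),\qquad o_j=\dot c_j/\sqrt{k\gamma_j}+O(\varepsilon). \tag{10}
$$
The first statement is trivial for $j=0$. If it holds up to $j$, then $c_i=\bar c_i+O(\sqrt\Lambda)$ for $i\le j$. The vectors $\dot c_i/\sqrt{k\gamma_i}$ have Gram matrix $I+O(\varepsilon)$, so the second statement follows.

Now suppose (10) holds below $j$. By (7),
$$
O_{j-1}\bar u_j=\sum_{i<j}\alpha_j\dot c_i+O(\sqrt\Lambda)=\alpha_jc_{j-1}+O(\sqrt\Lambda).
$$
With (8) and (9), the update rule becomes $w_j=w_{j-1}+\alpha_j\bar u_j+O(\sqrt\Lambda)$. This completes the induction, and it also shows that all steps are well defined.

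Finally, put $x_j=\Pi_j^\perp x$. By (6)–(10),
$$
\langle o_j,Gx_j\rangle=\langle o_j,\bar x-\bar w_j\rangle+O(\sqrt\Lambda)=q^j\sqrt{k\gamma_j}+O(\sqrt\Lambda).
$$
Since $\Pi_j^\perp=V_j^\perp+x_jx_j^{\mathsf T}/\|x_j\|^2$, we obtain
$$
\Pi_j^\perp G^{\mathsf T}o_j=g_j+\sqrt{k\gamma_j}\,x_j+O(\sqrt\Lambda).
$$
By (6), $x_j+\sum_{i\le j}\alpha_iv_i=x+O(\varepsilon)$. Restricting to the first $n$ coordinates proves the lemma. ∎

### B. Proof of Theorem 1

We prove (3) with $\eta$ replaced by an absolute multiple of $\eta$, which suffices. Call an attempt at stage $l$ *ripe* if
$$
S\ge(1+\eta)^2d(E_{l+2})/E_{l+2}.
$$
Call the run *sound* as long as all probes are accurate, the conclusion of Lemma 3 holds, and all ripe attempts succeed.

*Step 1: the size of a sound run.* In a sound run $\|f-f_l\|^2\le E_l$, so the hypotheses of Lemma 3 hold. Put $\psi_j=\Psi(q^j)$ for $j\le L$, and $\psi_j=q^{j-L}\psi_L$ for $j>L$. Let $k_i$ be the total size of the blocks opened so far at stage $i$. Summing the precisions of their looks gives, during stage $l$,
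$$
E_lS=\sum_{i\le l}k_i\psi_{l-i}. \tag{11}
$$
A block is opened only when $S=0$ or after an attempt that is not ripe. Just after an opening, therefore,
$$
E_lS\le B_l:=(1+\eta)^3q^{-2}d(E_{l+2})+2\psi_0k_{\min}. \tag{12}
$$

Since $\psi_j$ decreases, moving to the next stage cannot increase $E_lS$. Hence, after the first opening,
$$
ck_{\min}/R^2\le S\le C(H+k_{\min})/\epsilon^2 .
$$
Each later opening multiplies $S$ by at least $1+\eta$. So there are $O(\Gamma)$ blocks and attempts, and the attempts use a fixed set of $O(\Gamma)$ grid times.

*Step 2: the run is sound with high probability.* Define a path $W$ by (5), with each look replaced by its Gaussian vector from Lemma 3. Each segment has a length determined by the past and, given the past, is a Brownian motion. Continued independently after the run ends, $W$ is thus a standard Brownian motion.

The looks of a block have precision at most $C$ times the value of $S$ just after that block was opened. These values grow geometrically. Hence the sum of $\sqrt\Delta$ over all looks is $O(\sqrt S)$. At any attempt, Lemma 3 now gives
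$$
\Theta(t)/t=f+\xi/\sqrt t,\qquad\|\xi-W(t)/\sqrt t\|\le C\sqrt\Lambda. \tag{13}
$$

Fix a stage $l$ and a grid time $t$ with $t/(1+\eta)\ge d(E_{l+2})/E_{l+2}$. Every ripe attempt uses such a pair. Let $\pi(x)$ be the probability over $g'$ that
$$
\mathcal D_{t/(1+\eta)}\big(f+(x+\sqrt\eta\,g')/\sqrt t\big)
$$
contains a candidate with squared error at most $(q-\eta/2)E_l$. Such a candidate makes the attempt succeed.

The definition of a profile and Markov's inequality give $\mathbb E\pi(g)\ge\eta/3$. So the set $\{\pi\ge\eta/6\}$ has Gaussian measure at least $\eta/6$. By Gaussian concentration, $W(t)/\sqrt t$ lies within $C\sqrt\Lambda$ of this set, except with probability $e^{-\Lambda}$.

The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$
\pi(x')^2\le\pi(x)\,e^{\|x-x'\|^2/\eta}.
$$
With (13), this yields $\pi(\xi)\ge e^{-C'\Lambda}$. If the constant in the number of trials is large enough, all trials fail with probability at most $e^{-\Lambda}$.

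There are $O(\Gamma^2)$ pairs $(l,t)$, and $O(\Gamma)$ probes, blocks and attempts before the first loss of soundness. By a union bound, the whole run is sound with probability at least $1-\delta$. In that case $\|f-f_T\|\le\sqrt{E_T}\le\epsilon/q$.

*Step 3: counting measurements.* Let $\kappa$ be feasible for (2), and put $\kappa_i=\kappa([E_{i+2},E_{i+1}))$. This vanishes for $i<0$. Since $\Psi$ increases,
$$
d(E_{l+2})\le\sum_{i\le l}\kappa_i\Psi(q^{l-i}),\qquad0\le l<T.
$$
Define the comparison schedule
$$
k_l^*=(1+\eta)^3q^{-2}\Big(\kappa_l+\frac1{\psi_0}\sum_{j>L}\Psi(q^j)\kappa_{l-j}\Big)+2k_{\min}.
$$
It satisfies $\sum_{0\le i\le l}k_i^*\psi_{l-i}\ge B_l$ for every $l<T$. Its total size is at most $(1+\eta)^4q^{-2}|\kappa|+2Tk_{\min}$.

Let $N_l$ and $N_l^*$ be the partial sums of $k_i$ and $k_i^*$. Summation by parts gives
$$
\sum_{i\le l}k_i\psi_{l-i}=\psi_0N_l-\sum_{i<l}(\psi_{l-i-1}-\psi_{l-i})N_i,
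$$
and likewise for $k^*$. We claim that $N_l\le N_l^*$, by induction on $l$. This is immediate if $k_l=0$. Otherwise, (11) and (12) give
$$
\psi_0N_l\le B_l+\sum_{i<l}(\psi_{l-i-1}-\psi_{l-i})N_i^*\le\psi_0N_l^* .
$$

The probes of the blocks add a fraction $\eta$, and the attempts add $O(\Gamma\Lambda)$ rows. Taking the infimum over $\kappa$ proves (3). The operation counts follow from Step 1.

*Step 4: proof of (4).* For an interval with endpoints $a\le b$, consider the measure
$$
\kappa_{a,b}=1_{[a,b]}(u)\frac{du}{2\,\mathrm{Cap}\,u}+C_\beta\delta_b .
$$
By Lemma 1, for $E\in[a,b]$ and $C_\beta$ large enough,
$$
\int\Psi(E/u)\,\kappa_{a,b}(du)=1-\frac1{2\,\mathrm{Cap}}\int_0^{E/b}\Psi(\rho)\frac{d\rho}\rho+C_\beta\Psi(E/b)\ge1 .
$$
Sum these measures over the component intervals of $\{d>v\}$, and integrate over $v>0$. The result is feasible for (2). The number of components integrates to at most $d(R^2)+\mathrm{TV}(d)$, so the total mass is bounded by the right side of (4). ∎

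### C. Proof of Theorem 2

Here constants may depend on $\rho$ and on a fixed small number $\vartheta>0$. All $o(\cdot)$ terms are uniform over distributions and threshold rules.

We use the following standard facts [22], [23].

- A strongly log-concave law satisfies the Poincaré inequality with constant $1$. It stays strongly log-concave after conditioning on a halfspace or on a Gaussian observation.
- A Poincaré inequality passes to products and Lipschitz images. It gives exponential concentration of Lipschitz functions.
- Let $\hat f$ and $\Sigma$ be the posterior mean and covariance given $Y=tf+\sqrt t\,g$. Then $\nabla_Y\hat f=\Sigma\preceq I/(1+t)$ and $e'(t)=-\mathbb E\,\mathrm{tr}\,\Sigma^2$.

In particular,
$$
e(t)\le n/(1+t),\qquad e(t)^2/n\le|e'(t)|\le n. \tag{14}
$$
For bounded $t$, both $\hat f$ and $f-\hat f$ satisfy Poincaré inequalities with constant $O(1)$. Hence $\|f-\hat f\|^2-e(t)$ has $L^4$ norm $O(\sqrt n)$.

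*Proof of (a).* With probability $1-o(1)$ we have $\|f\|\le R$. The proof of Theorem 1 uses the profile only at $O(\ln n)$ bounded grid times. By Chebyshev's inequality, with probability $1-o(1)$ the risk at $f$ is at most $e(t)+n^{2/3}$ at all of them. By (14), $d+o(n)$ then serves as a profile. Also $M(d+o(n))=M(d)+o(n)$ and $M(d)=O(n)$. Apply Theorem 1 with $\delta=1/\ln n$ and a smaller $\eta$. ∎

Part (b) needs two lemmas. We write $\mathbb E_X$ for expectation with the row $a$ held fixed.

**Lemma 4.** *Let $X$ be centered, with Poincaré constant $O(1)$ and covariance $\Sigma$ satisfying $\mathrm{tr}\,\Sigma\ge cn$. Let $\omega$ be a random variable, and let $a\sim N(0,I)$ be independent of $(X,\omega)$. Put $\xi=\langle a,X\rangle/\sqrt{\mathrm{tr}\,\Sigma}$. Then*
$$
\mathbb E_a\sup_\tau\big|\mathbb E_X[\omega1_{\xi>\tau}]-\Phi(-\tau)\mathbb E\omega\big|^2=o(\mathbb E\omega^2), \tag{15}
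$$
$$
\mathbb E_a\sup_\tau\big\|\mathbb E_X[X1_{\xi>\tau}]-\phi(\tau)\Sigma a/\sqrt{\mathrm{tr}\,\Sigma}\big\|^2=o(1). \tag{16}
$$

*Proof.* First fix $\tau$. Put $\chi_1(x)=1_{x>\tau}-\Phi(-\tau)$ and $\chi_2(x)=\chi_1(x)-\phi(\tau)x$. We must bound $\mathbb E_X[\omega\chi_1(\xi)]$ and $\mathbb E_X[X\chi_2(\xi)]$. For any scalar variable $U$,
$$
|\mathbb E_X\omega U|^2\le\mathbb E\omega^2\,\mathbb E_XU^2,\qquad\|\mathbb E_XXU\|^2\le C\,\mathbb E_XU^2. \tag{17}
$$
Since $\|X\|$ concentrates, (17) lets us replace $\xi$ by $\tilde\xi=\langle a,X\rangle/\|X\|$.

Let $(X',\omega')$ be an independent copy, and let $\theta$ be the cosine of the angle between $X$ and $X'$. The Hermite expansion of $\chi_j$ starts in degree $j$, so $|\mathbb E_a\chi_j(\tilde\xi)\chi_j(\tilde\xi')|\le|\theta|^j$. Therefore
$$
\mathbb E_a|\mathbb E_X\omega\chi_1(\tilde\xi)|^2\le\mathbb E\omega^2(\mathbb E\theta^2)^{1/2},\qquad
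\mathbb E_a\|\mathbb E_XX\chi_2(\tilde\xi)\|^2\le\mathbb E\big[|\langle X,X'\rangle|\theta^2\big].
$$
We have $\mathbb E|\langle X,X'\rangle|^3=O(n^{3/2})$, and $\|X\|\ge c\sqrt n$ except with probability $O(e^{-c\sqrt n})$. So the two bounds are $O(n^{-1/2}\mathbb E\omega^2)$ and $O(n^{-1/2})$.

To pass to the supremum, apply this at finitely many equally spaced Gaussian quantiles. The case $\omega=1$ bounds the mass of $\xi$ in each interval between them. Then (17) bounds the variation within each interval. Finally, let the spacing tend to zero. ∎

**Lemma 5.** *Let $f$ be strongly log-concave, with $\vartheta\le t\le2/\rho$ and $e(t)\ge\rho n/4$. Let $y=\mathrm{sign}(\langle a,f\rangle-\varphi(a))$ for any function $\varphi$. Let $e^+$ be the minimum mean squared error curve of the law of $f$ given $(a,y)$. Then*
$$
e(t)-\mathbb Ee^+(t)\le\frac{|e'(t)|}{e(t)}\,\Psi\Big(\frac{e(t)}{e(0)}\Big)+o(1),\qquad\mathbb E\big(e^+(t)-e(t)\big)^2=o(n).
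$$

*Proof.* Let $\hat f^+=\mathbb E[f\mid Y,a,y]$. The left side of the first claim equals $\mathbb E\|\hat f^+-\hat f\|^2$. Given $Y$, put $X=f-\hat f$, define $\xi$ as in Lemma 4, and let
$$
\tau=\frac{\varphi(a)-\langle a,\hat f\rangle}{\sqrt{\mathrm{tr}\,\Sigma}},\qquad p=\mathbb P(\xi>\tau\mid Y,a).
$$
Then
$$
\mathbb E\big[\|\hat f^+-\hat f\|^2\mid Y,a\big]=\frac{\|\mathbb E_X[X1_{\xi>\tau}]\|^2}{p(1-p)}. \tag{18}
$$
One-dimensional marginals of $X$ have bounded fourth moments. By Hölder's inequality, (18) is at most $C\sqrt{\min(p,1-p)}$. So it is bounded, and large values of $|\tau|$ contribute negligibly.

In probability, $\mathrm{tr}\,\Sigma=e(t)+o(n)$ and $\|\Sigma a\|^2=\mathrm{tr}\,\Sigma^2+o(n)$. By (15) with $\omega=1$ and by (16), the quantity (18) therefore differs by $o(1)$ in $L^1$ from
$$
\frac{\mathrm{tr}\,\Sigma^2}{e(t)}\,J\Big(\frac{\varphi(a)-\langle a,\hat f\rangle}{\sqrt{e(t)}}\Big).
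$$

Now average over $Y$. Apply (15) with $\omega=\mathrm{tr}\,\Sigma^2/e(t)$ to the vector $\hat f-\mathbb Ef$. Its total variance is $e(0)-e(t)\ge cn$, by (14). Since $J$ has bounded variation, the average equals
$$
\frac{|e'(t)|}{e(t)}\,\mathbb E_gJ\Big(x_0(a)+g\sqrt{e(0)/e(t)-1}\Big)+o(1)
$$
for some offset $x_0(a)$. Both $J$ and the Gaussian density are symmetric and unimodal, so the expectation is largest at $x_0=0$. This proves the first claim.

For the second, put $\omega=\|f-\hat f\|^2-e(t)$. Then
$$
e^+(t)-e(t)=\mathbb E[\omega\mid a,y]-\mathbb E\big[\|\hat f^+-\hat f\|^2\mid a,y\big].
$$
Given $(Y,a)$, the vector $\hat f^+-\hat f$ lies on a line and is a conditional expectation of a marginal of $X$. Its fourth moment is thus $O(1)$, which handles the last term.

Let $p'=\mathbb P(y=1\mid a)$. Given $a$, the second moment of the first term is
$$
\frac{(\mathbb E[\omega1_{y=1}\mid a])^2}{p'(1-p')}\le Cn\sqrt{\min(p',1-p')}.
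$$
Its numerator has mean $o(n)$, by (15) applied to $f-\mathbb Ef$. Splitting according to whether $\min(p',1-p')$ is small gives the bound $o(n)$. ∎

*Proof of (b).* Condition on the internal randomness of the scheme. The posterior after $i$ measurements is strongly log-concave. Let $e_i$ be its error curve, and put $E_i=e_i(0)\le n$. We show that $\sum_{i<m}\delta_{E_i}$ is nearly feasible for (2) whenever $E_m<\epsilon^2$.

Let $\bar e_i(t)$ be the average of $e_i$ over $[t,t+n^{-1/2}]$. By (14),
$$
0\le e_i-\bar e_i\le\sqrt n,\qquad|\bar e_i''|\le n^{3/2}.
$$
Fix a level $E\in[\rho n,n]$ and define
$$
t_0=d(E)/E,\qquad t_{i+1}=t_i-\Psi(E/E_i)/E,\qquad Z_i=(E-\bar e_i(t_i))_+ .
$$
If $t_0\le2\vartheta$, inequality (19) below is trivial, so assume $t_0>2\vartheta$. Then $Z_0\le\sqrt n$. Stop at the first index $\iota$ at which $\iota=m$, or $t_\iota\le2\vartheta$, or $E_\iota<E$, or $Z_\iota>\rho n/2$.

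Consider a step $i<\iota$. Lowering $t_i$ to $t_{i+1}$ increases $\bar e_i$ by
$$
|\bar e_i'(t_{i+1})|\,\Psi(E/E_i)/E+o(1).
$$
Lemma 5, averaged over $[t_{i+1},t_{i+1}+n^{-1/2}]$, bounds the decrease caused by the next measurement. The function $\Psi(x)/x$ is Lipschitz on $[\rho/4,1]$. So when $Z_i>0$, the increment of $E-\bar e_i(t_i)$ has conditional mean at most $CZ_i/n+o(1)$. Its conditional second moment is always $o(n)$.

Using $(x+v)_+^2\le x_+^2+2x_+v+v^2$, we obtain
$$
\mathbb E[Z_{i+1}^2\mid\text{past}]\le(1+C/n)Z_i^2+o(n).
$$
Since $m=O(n)$, it follows that $\mathbb EZ_\iota^2=o(n^2)$.

Thus $e_\iota(t_\iota)\ge E-o(n)$ with probability $1-o(1)$. If in addition $t_\iota>2\vartheta$, then (14) gives $E_\iota>E$, and the only possible reason for stopping is $\iota=m$. Consequently, on the event $E_m<\epsilon^2$ and outside an event of probability $o(1)$, we have $t_\iota\le2\vartheta$. This implies
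$$
\sum_{i<m}\Psi(E/E_i)\ge d(E)-2\vartheta n. \tag{19}
$$

Apply (19) on a grid of levels with spacing at most $\vartheta n$. By (14), $d$ is Lipschitz with a constant depending only on $\rho$. Rounding $E$ up to the grid extends (19) to all $E\in[\epsilon^2,R^2]$, with deficit $C_\rho\vartheta n$. An atom of mass $C_\rho'\vartheta n$ at $R^2$ removes the deficit. Hence $M(d)\le m+C_\rho'\vartheta n$ on this event.

For small $\vartheta$, this contradicts $m\le M(d)-\eta n$. Therefore $E_m\ge\epsilon^2$ with probability $1-o(1)$. Given the measurements, the distance from $f$ to any estimate has second moment at least $E_m$ and variance at most $1$. Part (b) follows. ∎

### D. Proof of Theorem 3

Given $Y=f+g/\sqrt t$, the denoiser returns two candidates. Note that $\|D_i\|\le1$.

*First candidate.* Set to zero the entries of $D^{\mathsf T}Y$ of modulus at most $\lambda/\sqrt t$, where $\lambda^2=4\ln(CN/s)$, and multiply by $D$. Since $f=Dx$ and $\|D\|=1$, the error is at most that of the thresholded vector as an estimate of $x$.

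Put $u_i=\sqrt t\,|x_i|$. After multiplication by $t$, a zero entry of $x$ contributes risk at most $Ce^{-\lambda^2/4}$. A nonzero entry contributes at most
$$
1+u_i^21_{u_i\le2\lambda}+u_i^2e^{-u_i^2/8}1_{u_i>2\lambda}\le1+u_i^21_{u_i\le2\lambda}+Ce^{-\lambda^2/4}.
$$
So the risk is at most $(1+\eta)s/t+\varrho(t)$, where
$$
\varrho(t)=\sum_ix_i^2\,1\{tx_i^2\le4\lambda^2\},\qquad\int_0^\infty\varrho(t)\,dt\le4\lambda^2s .
$$

Let $\theta(v)$ be the length of the interval $\{t>0:\varrho(t)>v\}$. Then
$$
d_1(E)=\frac{1+\eta}{1-\eta}\,s+E\,\theta(\eta E)
$$
is a profile. The step function $\theta$ decreases, and $\int_0^\infty\theta(\eta E)\,dE\le4\lambda^2s/\eta$. The upward variation of $E\theta(\eta E)$ from $E=0$ is at most this integral. Hence its supremum and total variation are $O(s\ln(eN/s))$.

*Second candidate.* Put $\lambda'=\sqrt{2\ln(8N)}$. Project $Y$ onto the orthogonal complement of those $D_i$ with $|\langle D_i,Y\rangle|\le\lambda'/\sqrt t$.

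Suppose $\sqrt t\,x_{\min}>2\lambda'$. With probability at least $3/4$, the selected indices are exactly the zeros of $x$. With probability at least $7/9$, the projection of $g$ onto the cosparse subspace has squared norm at most $r+3\sqrt r$. So the median error is at most $E$ whenever $E\le x_{\min}^2/(8\ln(8N))$ and $t\ge(r+3\sqrt r)/E$.

Use the profile $d_1$ for $E\ge\epsilon_*^2$, and the constant $r+3\sqrt r\le(1+\eta)r+C$ below that level. Apply (3) and (4) with $H=CN$, and rescale $\eta$. ∎

### E. Proof of Theorem 4

By convexity, $d_K$ is nonincreasing. The error vector $v$ of the projection satisfies $\|v\|^2\le\langle g,v\rangle/\sqrt t$. Hence $\|v\|\le u$ whenever
$$
\sup\{\langle g,v'\rangle:\ v'\in K-f,\ \|v'\|\le u\}\le\sqrt t\,u^2 .
$$
This supremum has mean at most $u\sqrt{d_K(u)}$ and variance at most $u^2$. Therefore $d(u^2)=(\sqrt{d_K(u)}+1)^2$ is a monotone profile, bounded by $4n$. By (3) and (4), it remains to show that
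$$
(1-3\eta)\int_\epsilon^Rd_K(u)\frac{du}u\le\ln\mathcal N(K,\epsilon)+C\,d_K(\epsilon)+C\ln(R/\epsilon). \tag{20}
$$

Let $Q\ge4$, $u_j=\epsilon Q^j$ and $d_j=d_K(u_j)$. Consider the finitely many $j\ge1$ with $d_j\ge16/\eta^2$. For each, choose $z_j$ attaining the supremum in $d_j$, and let $K_j$ be the part of $K$ within $u_j$ of $z_j$. Let $\mathcal P_j$ be a maximal $16u_{j-1}$-separated subset of $K_j$.

Let $G$ be a Gaussian matrix with $\ell=\lfloor(1-\eta)d_j\rfloor$ rows. Gordon's inequality [24] gives
$$
\mathbb E\min_{\|\theta\|=1}\max_{v\in K_j-z_j}\langle\theta,Gv\rangle\ge u_j(\sqrt{d_j}-\sqrt\ell-1)\ge\eta u_j\sqrt{d_j}/4 .
$$
The minimum is the radius of a ball contained in the convex set $G(K_j-z_j)$.

On the other hand, $K_j$ is covered by $|\mathcal P_j|$ pieces of $K$ of radius $16u_{j-1}$. By Chevet's inequality and Gaussian concentration, the radius of the image of each piece under $G$ has $L^\ell$ norm at most $Cu_{j-1}\sqrt{d_{j-1}}$. Comparing expected volumes yields
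$$
|\mathcal P_j|\ge\big(c\eta Q\sqrt{d_j/d_{j-1}}\big)^\ell,
$$
with an absolute constant $c$. Choose $Q$ so that $c\eta Q\ge Q^{1-\eta}$. Since $\ell\ge(1-2\eta)d_j$ and $d_j\ln(d_{j-1}/d_j)\le d_{j-1}-d_j$, we get
$$
\sum_j\ln|\mathcal P_j|\ge(1-3\eta)\ln Q\sum_jd_j-d_0 .
$$

Now form the convex combinations with weight $2^{-j}$ on a point of $\mathcal P_j$, and the remaining weight on a fixed point of $K$. If $j$ is the largest index at which two choices differ, the resulting points are at distance at least
$$
16\cdot2^{-j}u_{j-1}-\sum_{i<j}2^{1-i}u_i\ge8\cdot2^{-j}u_{j-1}\ge4\epsilon .
$$
Hence $\ln\mathcal N(K,\epsilon)\ge\sum_j\ln|\mathcal P_j|$. Finally, monotonicity gives
$$
\int_\epsilon^Rd_K(u)\frac{du}u\le\Big(d_0+\sum_jd_j\Big)\ln Q+\frac{16}{\eta^2}\ln\frac R\epsilon .
$$
This proves (20). ∎
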